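\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Cost of Global and Local Search for Isotropic Gaussian Processes on Large Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal objectives are often optimized by parallel local searches whose starting points are chosen with a Gaussian process model. We determine how many evaluations the best algorithm of any kind needs, on a cube of volume $N\to\infty$ in fixed dimension, to find the highest peak of such a process with a given probability. Evaluations are exact or have Gaussian noise of bounded variance. The correlation is a known scale mixture of Gaussians, with regularity conditions at zero and infinity. The answer is $\Theta(N/V)$ for an explicit integral $V$ of the correlation. When the correlation decays like the exponential of a power, as Gaussian and Mat\'ern correlations do, we also obtain the constant. The optimal success probability is then asymptotically the largest fraction of the cube that can be covered with one ball of volume $V$ per evaluation, and one global round followed by one local round attains it. The lower bounds rest on a new screening inequality for exact kriging on arbitrary designs.
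\end{abstract}

\noindent{\it Keywords:} Parallel global optimization; Bayesian optimization; multistart; average-case complexity; sphere covering

\section{INTRODUCTION}

The response of a simulation model can have a great many local optima, and a controller that relies on the model must optimize it under a deadline. The usual remedy is to run local searches from many starting points on several processors. \citet{wang2022} argued that these points should be chosen by a Gaussian process (GP) model fitted to the earlier observations. They proved that their Parallel Global and Local Optimization (PGLO) framework converges, and found it faster than multistart pattern search in experiments.

Their convergence proof rests on the design becoming dense, so it leaves open the questions that motivate the method. How many evaluations does it take to find the best of very many local optima? How much can be saved by learning from earlier observations? How many processors can be used efficiently?

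In this work, we answer these questions for the best possible algorithm when the objective is drawn from the GP model. The dimension $d$ is fixed, the design space is a cube of volume $N\to\infty$, and the correlation $\rho$ is known, isotropic and independent of $N$. The tolerance is smaller than the typical gap between the highest peaks. Assumption~\ref{a1} gives the precise conditions. The answers are governed by
\begin{equation}\label{V}
V=\int_{\{x\in\R^d:\ \rho(|x|)\ge 1/\log N\}}\min\{1,\ \rho(|x|)^2\log N\}\,dx .
\end{equation}

The paper makes three contributions. First, for every fixed success probability, the optimal number of evaluations is of order $N/V$ (Theorem~\ref{t1}). The lower bound holds for all adaptive algorithms, even with exact evaluations. The upper bound tolerates noise and needs only $\log^*N+O(1)$ parallel rounds, where $\log^*$ is the iterated logarithm.

Second, when $-\log\rho(r)$ is asymptotic to a multiple of a power of $r$, we find the limit of the optimal success probability at every budget $\lambda N/V$ (Theorem~\ref{t2}). It is the value of a geometric problem that interpolates between sphere packing and sphere covering. Two rounds attain it, whereas one round of $o(N)$ evaluations fails. Independent random starts achieve $1-e^{-\lambda}$. For these correlations, therefore, the only first-order gain from coordinating the starts is that their ranges overlap less.

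Third, we bound what an arbitrary set of exact evaluations reveals about distant points (Lemma~\ref{l1}). This is the main obstacle to the lower bounds. Under a Gaussian correlation, the values in any small ball determine the entire function, so distance from the design alone does not keep a peak hidden.

These results relate to earlier work as follows.
\begin{enumerate}
\item Most average-case results fix the domain and let the accuracy increase \citep{grunewalder2010,calvin2017,scarlett2018}. \citet{vazquez2011} describe the average behavior of adaptive optimization as an open problem. The closest work on large domains that we know is \citet{wuthrich2021}, who bound the expected regret relative to the expected maximum. We know of no earlier result giving the optimal number of evaluations in our regime.
\item \citet{johnson1990} showed that covering designs become optimal for nonadaptive \emph{prediction} as correlations weaken. Theorem~\ref{t2} concerns optimization and competes with all adaptive methods. Starting local searches only from good sample points is classical \citep{rinnooy1987}, and $1-e^{-\lambda}$ is the random search formula of \citet{koopman1956}. Our repeated screening follows the idea of distilled sensing \citep{haupt2011}, with a schedule like that of \citet{agarwal2017}.
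\item The screening effect in kriging was studied by \citet{stein2002} under spectral conditions that exclude the Gaussian correlation. Our proof of Lemma~\ref{l1} borrows the singular weight method of \citet{hormander1965} and \citet{bombieri1970}, which \citet{berndtsson1995} applied to interpolation by entire functions.
\end{enumerate}

Section~\ref{s2} sets out the model and the known results we use. Section~\ref{s3} describes the algorithm, and Section~\ref{s4} states its optimality. Section~\ref{s5} compares it with other methods, and Section~\ref{s6} concludes.

\section{Backgrounds and basics}\label{s2}

\subsection{Motivating example for the range of an evaluation}

PGLO uses the additive global and local GP (AGLGP) model of \citet{meng2015}. With one local region and isotropic Gaussian correlations, this model has
\begin{equation}\label{aglgp}
\rho(r)=\sigma_g^2e^{-r^2/(2\ell_g^2)}+\sigma_l^2e^{-r^2/(2\ell_l^2)},\qquad \sigma_g^2+\sigma_l^2=1,\quad \sigma_g>0,\quad \ell_g>\ell_l .
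\end{equation}
We maximize throughout, which by symmetry is equivalent to minimizing. The highest peak has height $u\approx\sqrt{2\log N}$. Given that $f(x^*)=u$, the value $f(x)$ has mean $u\rho(|x-x^*|)$ and variance at most one; see \citet{lindgren1972} for the shape of high peaks. A single evaluation should therefore notice the peak from any distance at which $u\rho$ is large. For \eqref{aglgp}, this range is about $\ell_g\sqrt{\log\log N}$, whatever the local length scale.

When $\rho$ decays slowly, many weak signals can be pooled, each contributing information of order $u^2\rho^2$. Pooling stops helping once $\rho<u^{-2}$, because the components of $f$ that vary over such distances are too small to affect which peak is highest. This heuristic accounts for both the integrand and the cutoff in \eqref{V}.

\subsection{The model and the class of algorithms}

Let $\X=[0,L]^d$ with $L$ an integer, and let $N=L^d$. The objective $f$ is a continuous centered GP with covariance $\rho(|x-x'|)$. An evaluation at $x$ returns $y(x)=f(x)+\epsilon(x)$, and each replication counts as an evaluation. An algorithm chooses its evaluation points adaptively, with any amount of computation and randomization, and returns $\hat x\in\X$. It \emph{succeeds} if $f(\hat x)\ge f^*-\varepsilon_N$, where $f^*=\max_\X f$.

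\begin{assumption}\label{a1}
(a) $\rho(r)=\int e^{-tr^2/2}\mu(dt)$ for a probability measure $\mu$ on $(0,\infty)$.

(b) $1-\rho(r)\sim c\,r^\alpha$ as $r\to0$, for some $c>0$ and $\alpha\in(0,2]$.

(c) $\limsup_{r\to\infty}\rho(2r)/\rho(r)<1$.

(d) Each evaluation has fresh noise $\epsilon(x)\sim N(0,\sigma_\epsilon^2(x))$, with $0\le\sigma^2_\epsilon(x)\le\sigma^2$. Both $\rho$ and $\sigma$ are known and do not depend on $N$.

(e) $\varepsilon_N=o((\log N)^{-1/2})$, and $\varepsilon_N\ge(\log N)^{-K}$ for some constant $K$.
\end{assumption}

Parts (a)--(c) hold for \eqref{aglgp}, for rational quadratic correlations, and for Mat\'ern correlations of smoothness $\nu\ne1$. Part (e) singles out the highest peak, since the gaps between the highest peaks are of order $(\log N)^{-1/2}$.

Let $n_N(p)$ be the smallest budget with which some algorithm succeeds with probability at least $p$. Define $R$ and $S$ by $\rho(R)=(\log N)^{-1/2}$ and $\rho(S)=1/\log N$, and let $\omega_d$ be the volume of the unit ball. Constants $c,C$ are positive, may change from line to line, and never depend on $N$. Since $\rho$ is continuous and strictly decreasing, part (c) gives $\gamma>0$ such that
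\begin{equation}\label{decay}
\rho(ar)\le Ca^{-\gamma}\rho(r)\qquad(a,r\ge1).
\end{equation}
Hence $S$ and $V$ are at most powers of $\log N$. Also $V\ge\omega_dR^d\to\infty$ and $V\ge\omega_dS^d/\log N$.

\subsection{Known results}

Divide $\X$ into $N$ closed unit cubes, called \emph{cells}. For a cell $Q$, put $M_Q=\max_Qf$ and $\psi(v)=\P(M_Q>v)$. Under Assumption~\ref{a1}(a)--(c), the following two facts are classical \citep[Sections 7 and 14]{piterbarg1996}. First, $\psi(v)\sim Hv^{2d/\alpha-1}e^{-v^2/2}$ as $v\to\infty$, for a constant $H>0$. Second, $\P(f^*\le v_N)\to e^{-a}$ whenever $N\psi(v_N)\to a\in(0,\infty)$.

Let $u\sim\sqrt{2\log N}$ solve $NHu^{2d/\alpha-1}e^{-u^2/2}=1$, and put $\xi=u(f^*-u)$. The two facts give
\begin{gather}
N\psi(u+w/u)\to e^{-w}\ \text{ locally uniformly},\qquad N\psi(u+w/u)\le Ce^{-w}\ \text{ for all }w\in\R,\label{tail}\\
\P(\xi\le w)\to\exp(-e^{-w}).\label{gumbel}
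\end{gather}

We also use the following theorem of \citet[Section 2.2]{hormander1965}. Suppose that $\varphi(z)-|z|^2/2$ is plurisubharmonic on $\C^d$ and not identically $-\infty$. For every smooth $\bar\partial$-closed $(0,1)$-form $\zeta$ with $\int|\zeta|^2e^{-\varphi}<\infty$, there is a function $U$ with
\begin{equation}\label{horm}
\bar\partial U=\zeta,\qquad\int_{\C^d}|U|^2e^{-\varphi}\le4\int_{\C^d}|\zeta|^2e^{-\varphi}.
\end{equation}

\section{Parallel Global Screening and Local Search}\label{s3}

The algorithm discards cells in a global stage and searches the remaining ones in a local stage. A \emph{test of strength $b$} for a cell $Q$ is a fixed linear combination $T$ of observations such that
\begin{equation}\label{test}
\Var T\le1,\qquad \Cov(T,f(x))\ge b/u\quad\text{for all }x\in Q .
\end{equation}
Many cells can share one test, which is why far fewer than $N$ evaluations suffice.

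\begin{algorithm}[ht]
\caption{Global screening and local search}\label{alg}
\begin{algorithmic}
\State \textit{Step 1 (Initialization).} Choose a set of active cells and strengths $b_0<\dots<b_J=\log u$.
\State \textit{Step 2 (Global Search Stage).} For $j=0,\dots,J$, evaluate in parallel a test of strength $b_j$ for each active cell, and discard the cells whose test is below $b_j/2$.
\State \textit{Step 3 (Local Search Stage).} In every active cell, evaluate in parallel a grid of mesh at most $u^{-K_0}$, with $\lceil u^{K_0}\rceil$ replications at each point.
\State \textit{Step 4 (Return).} Output the grid point with the largest sample mean.
\end{algorithmic}
\end{algorithm}

\subsection{Global Search Stage}

The \emph{covering version} has one global round, in which it evaluates a set $X\subset\X$ of starting points. Define $R'$ by $\rho(R')=\sqrt{1+\sigma^2}\,(\log u)/u$. A cell is initially active if it lies in the ball of radius $R'$ about some $x\in X$. Its test is $y(x)/\sqrt{1+\sigma^2}$ for one such $x$, fixed in advance. This test has strength $\log u$.

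The \emph{multiscale version} starts from a large constant $b_0$ and sets $b_{j+1}=\min\{2^{b_j},\log u\}$. Its tests are weighted sums over lattices, and are constructed in Appendix~\ref{appD}. The first lattice has density of order $1/V$. Later lattices are evaluated only near the surviving cells.

\subsection{Parallel Local Search Stage}

The constant $K_0$ is chosen so that the grid error and the noise are small compared with $\varepsilon_N$. A cell passes the last test with probability at most $e^{-(\log u)^2/8}$, which is smaller than every power of $1/u$. The local stage is thus a negligible part of the cost, although it searches each surviving cell exhaustively. If a budget would be exceeded, or no cell survives, the algorithm stops and returns an arbitrary point.

\section{Optimality of the Algorithm}\label{s4}

We first bound how far a design can see. For a finite set $X\subset\R^d$, let $\hat f_X(x)=\E[f(x)\mid f(x'),\,x'\in X]$ be the kriging predictor based on exact values. For $x\notin X$ and $\tau\ge0$, put
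\[
K_X(x)=\max_{\beta\in\{0,1\}^d}\Var\big(\partial^\beta\hat f_X(x)\big),\qquad \rho_\tau(r)=\int_{t>\tau}e^{-tr^2/2}\mu(dt).
\]

\begin{lemma}[Screening inequality]\label{l1}
Under Assumption~\ref{a1}(a), there is $C_1=C_1(\rho,d)>1$ with the following property. Every set $X$ of $n$ points is contained in a list $y_1,\dots,y_m\in\R^d$ with $m\le C_1n$, such that

(a) every $y_k$ is joined to $X$ by a chain of points of the list with steps of length at most $C_1$;

(b) if $\mu((0,\tau])\le1/4$ and $\min_k|x-y_k|\ge C_1$, then
\[
K_X(x)\le C_1\Big(\mu((0,\tau])+\sum_{k=1}^m\rho_\tau(|x-y_k|-C_1)^2\Big).
\]
\end{lemma}

No separation of the design points is required. Clustered exact evaluations can extrapolate a long way, but the lemma charges them for the whole region that they reach.

Fix $\delta\in(0,1)$. We say that $X$ \emph{exposes} a cell $Q$ if $\dist(Q,X)\le1$ or $\max_QK_X>\delta^2/u^2$. The sharp count of exposed cells needs one more assumption.

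\begin{assumption}\label{a2}
$-\log\rho(r)\sim(r/\ell)^\kappa$ as $r\to\infty$, for some $\ell,\kappa>0$.
\end{assumption}

\begin{lemma}\label{l2}
(a) Under Assumption~\ref{a1}, for large $N$, any $n$ points expose at most $C_\delta nV$ cells.

(b) Under Assumptions~\ref{a1} and~\ref{a2}, $V\sim\omega_dR^d$ and $R\sim\ell(\frac12\log\log N)^{1/\kappa}$. Moreover, uniformly over sets $X$ of $O(N/V)$ points, all but $o(N)$ of the exposed cells lie in the union of the balls of radius $R$ about $X$.
\end{lemma}

Next, until a cell is exposed, its chance of containing a high peak stays essentially at its prior value. For a given algorithm, let $\mathcal G_Q$ be generated by its random seed, the noise variables, and the exact values of $f$ at the points evaluated before the one that first exposes $Q$. If $Q$ is never exposed, all evaluated points are included.

\begin{lemma}\label{l3}
Under Assumption~\ref{a1}, for all $A,\eta>0$ there is $\delta>0$ such that the following holds for large $N$. For every algorithm with a finite budget, every cell $Q$, every event $F\in\mathcal G_Q$ and every $\mathcal G_Q$-measurable $w\in[-A,A]$,
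\[
N\,\P(F,\ M_Q>u+w/u)\le\E[\one_Fe^{-w}]+\eta .
\]
\end{lemma}

In the other direction, $O(N/V)$ evaluations are enough to find the high peaks.

\begin{lemma}\label{l4}
Under Assumption~\ref{a1}, fix $A,\eta>0$. Let $\mathcal A$ be a deterministic union of cells and $M=\max_{\mathcal A}f$. For large $N$, the multiscale version can be run on $\mathcal A$ with at most $CN/V$ evaluations, all within distance $2S$ of $\mathcal A$, in at most $\log^*N+C$ rounds, so that the following holds with probability at least $1-\eta$. Every sample mean of Step 3 is at most $M+\varepsilon_N$. If $M\ge u-A/u$, then $f(\hat x)$ and the best sample mean are both within $\varepsilon_N$ of $M$.
\end{lemma}

Together, these lemmas determine the order of the optimal cost.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, for every $p\in(0,1)$ there are $c,C>0$ such that, for all large $N$,
\[
cN/V\le n_N(p)\le CN/V .
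\]
The upper bound is attained in at most $\log^*N+C$ rounds.
\end{theorem}

To find the constant, define the \emph{coverage} of a set of points as the fraction of $\X$ within distance $R$ of it.

\begin{lemma}\label{l5}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and let $\chi\in[0,1]$.

(a) If an algorithm has budget $O(N/V)$, and its evaluation points have coverage at most $\chi+o(1)$ in probability, then it succeeds with probability at most $\chi+o(1)$.

(b) Let $X$ be a set of $O(N/V)$ starting points, chosen independently of $f$ and the noise, whose coverage tends to $\chi$ in probability. Then the covering version succeeds with probability at least $\chi-o(1)$, using $o(N/V)$ evaluations in its local stage.
\end{lemma}

Let $\Gamma_d(\lambda)$ be the limit, as $W\to\infty$, of the largest fraction of a cube of volume $W$ that can be covered by $\lfloor\lambda W\rfloor$ balls of unit volume. Let $\Delta_d$ and $\Theta_d$ be the optimal sphere packing and sphere covering densities of $\R^d$.

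\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $\lambda>0$, the optimal success probability with $\lfloor\lambda N/V\rfloor$ evaluations tends to $\Gamma_d(\lambda)$. The covering version attains this limit in two rounds. Consequently, for every $p\in(0,1)$,
\[
n_N(p)\sim\frac{\lambda_d(p)\,N}{\omega_d\,\ell^d\,(\frac12\log\log N)^{d/\kappa}},
\]
where $\lambda_d(p)$ is the unique solution of $\Gamma_d(\lambda)=p$. We have $\lambda_d(p)=p$ for $p\le\Delta_d$, and $\lambda_d(p)\uparrow\Theta_d$ as $p\uparrow1$.
\end{theorem}

All proofs are in the appendices.

\section{Comparison with Alternative Methods}\label{s5}

\subsection{Multistart, one-round designs and parallel speedup}

Let $T(q)$ be the least number of rounds, of at most $q$ evaluations each, needed to succeed with a fixed probability $p\in(0,1)$. As in \citet{wang2022}, the speedup is $T(1)/T(q)$.

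\begin{corollary}\label{c1}
Suppose that Assumption~\ref{a1} holds.

(a) An algorithm that chooses $o(N)$ evaluation points in advance succeeds with probability $o(1)$.

(b) For large $N$, $cN/(qV)\le T(q)\le CN/(qV)+\log^*N+C$.

\noindent Suppose that Assumption~\ref{a2} also holds.

(c) If $q=o(N/V)$, then $T(1)/T(q)\sim q$. If $qV/N\to\infty$ and $q=o(N)$, then $T(q)=2$ for large $N$.

(d) Consider algorithms that evaluate $\lfloor\lambda N/V\rfloor$ independent uniform starting points and $O(N/V)$ further points, all but $o(N/V)$ of which are within distance $o(R)$ of a start. The best limiting success probability of such algorithms is $1-e^{-\lambda}$.
\end{corollary}

\subsection{Results and Discussions}

Table~\ref{tab} evaluates \eqref{V} for the standard correlation families.

\begin{table}[ht]
\centering\small
\caption{Volume $V$ searched per evaluation by an optimal algorithm}\label{tab}
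\begin{tabular}{lll}
\hline
Correlation & Range & $V$\\\hline
AGLGP \eqref{aglgp} & & $\sim\omega_d\ell_g^d(\log\log N)^{d/2}$\\
Mat\'ern, $\rho\propto(r/\ell)^\nu K_\nu(r/\ell)$ & $\nu\ne1$ & $\sim\omega_d(\ell/2)^d(\log\log N)^d$\\
Rational quadratic, $\rho=(1+r^2/\ell^2)^{-a/2}$ & $a>d/2$ & $\asymp(\log N)^{d/(2a)}$\\
 & $a=d/2$ & $\asymp\log N\,\log\log N$\\
 & $a<d/2$ & $\asymp(\log N)^{d/a-1}$\\\hline
\end{tabular}
\end{table}

For the AGLGP model, the leading term of the cost depends only on the global length scale. The local variations and the noise do not affect it. This makes precise the claim of \citet{wang2022} that a global stage can look past local variations. For the rational quadratic family, the exponent changes form at $a=d/2$. From that point down, $V$ is much larger than the volume $\omega_dR^d$ within the range of one evaluation, and the saving comes from pooling observations.

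Corollary~\ref{c1}(d) measures the benefit of coordinated starts. In the plane, $\Delta_2=\pi/\sqrt{12}\approx0.907$ and $\Theta_2=2\pi/\sqrt{27}\approx1.209$ \citep{conway1999}. Under Assumption~\ref{a2}, success probability $0.9$ therefore costs $0.9\,N/V$ evaluations asymptotically, against about $2.30\,N/V$ with independent starts. Starts on a hexagonal lattice obtain this entire gain, and no acquisition function improves on them to first order.

\section{Summary}\label{s6}

For an objective drawn from a known isotropic GP satisfying Assumption~\ref{a1}, finding the highest peak on a cube of volume $N$ takes $\Theta(N/V)$ evaluations. Under Assumption~\ref{a2}, the constant is given by a ball covering problem, and a global round followed by a local round is asymptotically optimal. These results count evaluations and not computing time, and they do not analyze the particular acquisition functions of PGLO. They are also asymptotic. Since $R$ grows very slowly, the limiting constants need not be accurate for problems of moderate size.

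\appendix

\section{Proof of Lemma \ref{l1}}

Rescale space so that $1$ is a median of $\mu$; this only changes $C_1$. Section A.1 solves an interpolation problem for entire functions, and Section A.2 applies it to kriging.

\subsection{Interpolation from a set of volume $O(n)$}

We construct a set $Z$ with $X\subset Z\subset\C^d$ and $|Z|\le Cn$, each point of which is joined to $X$ by a chain in $Z$ with steps of length at most $5$. Put $\Omega=\{z:\dist(z,Z)\le3\}$. We then show that for every $t\ge1$ and every entire $F$ there is an entire $\tilde F$ with
\begin{equation}\label{interp}
\tilde F=F\ \text{ on }X,\qquad\int_{\C^d}|\tilde F|^2e^{-t|z|^2}\le C\int_\Omega|F|^2e^{-t|z|^2}.
\end{equation}
Here $C$ depends only on $d$.

Let $\theta=1/(2d)$. Consider the Hilbert space of entire functions with squared norm $(\theta/\pi)^d\int|F|^2e^{-\theta|z|^2}$. Its reproducing kernel is $e^{\theta z\cdot\bar z'}$. The normalized kernels $e_z$ satisfy $|\langle e_z,e_{z'}\rangle|^2=e^{-\theta|z-z'|^2}$. Let $\Pi$ be the orthogonal projection onto the span of $\{e_x:x\in X\}$, and put $B(z)=\|\Pi e_z\|^2\in[0,1]$. Expanding $\Pi$ in an orthonormal basis gives $\int B=(\pi/\theta)^dn$. Also
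\[
|B(z)-B(z')|\le(1-|\langle e_z,e_{z'}\rangle|^2)^{1/2}\le|z-z'|,\qquad 1-B(z)\le|z-x|^2\quad(x\in X).
\]
A maximal $1$-separated subset of $\{B\ge1/2\}$ therefore has at most $Cn$ points. Let $Z_0$ be its union with $X$. Join two points of $Z_0$ when their distance is at most $5$, and let $Z$ be the union of the components that meet $X$. If $2\le\dist(z,Z)\le3$, then $\dist(z,Z_0)\ge2$, and so $B(z)<1/2$.

Let $(G_j)$ be an orthonormal basis of the functions vanishing on $X$. Then $\sum_j|G_j(z)|^2=e^{\theta|z|^2}(1-B(z))$, and the logarithm of this sum is plurisubharmonic. Hence \eqref{horm} applies to the weight
\[
\varphi(z)=d\log\sum_j|G_j(z)|^2+(t-\tfrac12)|z|^2=t|z|^2+d\log(1-B(z)).
\]
Take a smooth cutoff $\phi$ with values in $[0,1]$ and $|\nabla\phi|\le C$, equal to $1$ within distance $2$ of $Z$ and to $0$ outside $\Omega$. Solve $\bar\partial U=F\bar\partial\phi$ by \eqref{horm}. We have $e^{-\varphi}\ge e^{-t|z|^2}$ everywhere, and $e^{-\varphi}\le2^de^{-t|z|^2}$ where $\bar\partial\phi\ne0$. Thus
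\[
\int|U|^2e^{-t|z|^2}\le\int|U|^2e^{-\varphi}\le C\int_\Omega|F|^2e^{-t|z|^2}.
\]
Near $x\in X$, the function $U$ is holomorphic and $e^{-\varphi}\ge e^{-t|z|^2}|z-x|^{-2d}$, which is not integrable. Hence $U(x)=0$, and $\tilde F=\phi F-U$ satisfies \eqref{interp}.

\subsection{Application to kriging}

Let $y_1,\dots,y_m$ be the real parts of the points of $Z$, so that (a) holds. Write $X=\{x_1,\dots,x_n\}$. For $a\in\R^n$, put $\|a\|_t^2=\sum_{i,j}a_ia_je^{-t|x_i-x_j|^2/2}$. Fix $x$ and $\beta$, and let
\[
h_t(z)=\partial_x^\beta e^{-t(z-x)\cdot(z-x)/2},
\]
where the dot product is bilinear on $\C^d$. The kriging formula gives
\begin{equation}\label{variational}
\Var\big(\partial^\beta\hat f_X(x)\big)^{1/2}=\sup\Big\{\int\sum_ia_ih_t(x_i)\,\mu(dt):\ \int\|a\|_t^2\,\mu(dt)\le1\Big\}.
\end{equation}
In particular, $K_X$ increases with $X$. Fix a vector $a$ satisfying the constraint.

For an entire function $h$ and $t\ge1$, apply \eqref{interp} to $F(z)=h(z)e^{tz\cdot z/2}$. In the space of Section A.1 with $t$ in place of $\theta$, we have $\sum_ia_ih(x_i)=\langle\tilde F,\sum_ia_ie_{x_i}\rangle$, and the second vector has norm $\|a\|_t$. Therefore
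\begin{equation}\label{key}
\Big|\sum_ia_ih(x_i)\Big|^2\le C\|a\|_t^2\,t^d\int_\Omega|h(z)|^2e^{-2t|\operatorname{Im}z|^2}.
\end{equation}
Suppose that $\min_k|x-y_k|\ge3d+3$, and put $\Sigma^2=\sum_k\rho_\tau(|x-y_k|-3d-3)^2$. For $z\in\Omega$, write $r=|\operatorname{Re}z-x|\ge3d$ and $s=|\operatorname{Im}z|$. Direct differentiation and $1+v\le e^v$ give
\[
|h_t(z)|\le(1+tr)^d(1+ts)^de^{-tr^2/2+ts^2/2}\le e^{t(dr+ds-r^2/2+s^2/2)}.
\]
We split the integral in \eqref{variational} into three ranges. Note that $\tau<1$ and $\mu((\tau,1])\ge1/4$.

\emph{The range $t\le\tau$.} A GP with correlation $e^{-tr^2/2}$ has a $\partial^\beta$-derivative of variance $t^{|\beta|}\le1$. So $|\sum_ia_ih_t(x_i)|\le\|a\|_t$. By the Cauchy--Schwarz inequality, this range contributes at most $\mu((0,\tau])^{1/2}$.

\emph{The range $\tau<t\le1$.} The entire function $h=\int_{(\tau,1]}h_t\,\mu(dt)$ satisfies $|h(z)|e^{-s^2}\le C\rho_\tau(r-d)$. Comparing spectral densities shows that $\|a\|_t^2\ge t^{-d/2}\|a\|_1^2$ for $t\ge1$. As $\mu([1,\infty))>0$, this gives $\|a\|_1\le C$. By \eqref{key} with $t=1$, this range contributes at most $C\Sigma$.

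\emph{The range $t>1$.} Using $t\le e^t$, $ds-s^2/2\le d^2/2$ and $r\ge3d$, we have
\[
t^{d/2}|h_t(z)|e^{-ts^2}\le e^{-t(r^2-2dr-d^2-d)/2}\le e^{-(r-2d)^2/2}\le4\rho_\tau(r-2d).
\]
By \eqref{key}, $|\sum_ia_ih_t(x_i)|\le C\|a\|_t\Sigma$. This range also contributes at most $C\Sigma$, which proves (b). \qed

\section{Proof of Lemma \ref{l2}}

Take the list from Lemma~\ref{l1} and put $C_2=C_1+\sqrt d$. For any $\tau\ge0$ with $C_1\mu((0,\tau])\le\delta^2/(2u^2)$, define
\[
g(x)=\min\big\{1,\ 2C_1\delta^{-2}u^2\rho_\tau((|x|-C_2)_+)^2\big\}.
\]
For large $N$,
\begin{equation}\label{majorant}
\sum_kg(x-y_k)\ge1\quad\text{for every point $x$ of an exposed cell.}
\end{equation}
If the cell comes within $C_1$ of some $y_k$, this holds because one term equals $1$. Otherwise it follows from Lemma~\ref{l1}(b).

(a) Define $S_*$ by $\rho(S_*)=\delta^2/(4C_1u^2)$ and take $\tau=S_*^{-2}$. This is allowed because $\mu((0,\tau])\le e^{1/2}\rho(S_*)$. By \eqref{decay}, $S\le S_*\le C_\delta S$. For $r\ge S_*$, we have $\rho_\tau(r)\le\rho(S_*)e^{-(r^2-S_*^2)/(2S_*^2)}$. Use $|x|-C_2\ge|x|/2$ for $|x|\ge2C_2$, and split the integral at $|x|/2=S$ and $|x|/2=S_*$. This gives
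\[
\int g\le C+C_\delta\big(V+S^d/\log N\big)\le C_\delta V .
\]
Integrating \eqref{majorant} proves (a).

(b) The formula for $R$ follows directly from Assumption~\ref{a2}. For fixed $\eta\in(0,1)$ and large $N$, that assumption also gives $\rho(aR-C_2)/\rho(R)\le\exp(-c_\eta a^\kappa R^\kappa)$ for all $a\ge1+\eta$. Hence
\begin{equation}\label{far}
u^2\int_{|x|>(1+\eta)R}\rho(|x|-C_2)^2\,dx=o(R^d).
\end{equation}
Since the integrand in \eqref{V} equals $1$ for $|x|\le R$, we get $V\sim\omega_dR^d$. In particular, $nR^d=O(N)$.

Take $\tau=0$. Call $y_k$ \emph{remote} if $\dist(y_k,X)>\eta R$. By Lemma~\ref{l1}(a), at least $c\eta R$ points of the list lie at distance less than $\eta R/2$ from each remote point. A maximal $\eta R$-separated set of remote points thus has at most $Cn/(\eta R)$ members. So the points within $2R$ of a remote point have total volume $O(nR^{d-1}/\eta)=o(N)$.

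Any other point $x$ with $\dist(x,X)>(1+2\eta)R$ is farther than $(1+\eta)R$ from every $y_k$. By \eqref{majorant} and \eqref{far}, the set of such $x$ lying in exposed cells has volume $o(nR^d)=o(N)$. Finally, the shells about $X$ with radii $R-\sqrt d$ and $(1+2\eta)R$ have total volume at most $C\eta N+o(N)$. Every exposed cell that is not contained in the union of the $R$-balls lies in the union of these three sets. Letting $\eta\to0$ proves (b). \qed

\section{Proof of Lemma \ref{l3}}

Condition on the seed and on a sequence of standard normal variables that generates the noise. Each evaluation point is then a function of the earlier exact values. Whether the next point will expose $Q$ is known before it is evaluated, so $\mathcal G_Q$ is the history at a bounded stopping time. Given $\mathcal G_Q$, the process $f$ is Gaussian with the usual kriging mean and covariance. Let $m$ be this mean. It is smooth on $Q$, since the points evaluated so far are at distance more than $1$ from $Q$.

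Fix $x\in Q$ and $\beta\in\{0,1\}^d$. As observations arrive, the $\partial^\beta$-derivative at $x$ of the kriging mean is a martingale with conditionally Gaussian increments. The sum of their conditional variances is the square of \eqref{variational} for the current design. Up to the stopping time, this sum is at most $\delta^2/u^2$. The exponential martingale gives $\E e^{vu\partial^\beta m(x)}\le e^{v^2\delta^2/2}$ for all real $v$, and hence $\E\exp\{(u\partial^\beta m(x))^2/(4\delta^2)\}\le\sqrt2$.

Put $Y=u\max_Q|m|$. Applying $\max_{[0,1]}|h|\le\int_0^1(|h|+|h'|)$ in each coordinate gives $Y\le\sum_\beta\int_Qu|\partial^\beta m|$. By Jensen's inequality,
\begin{equation}\label{subg}
\E\exp\{Y^2/(4^{d+1}\delta^2)\}\le\sqrt2 .
\end{equation}

Given $\mathcal G_Q$, let $m'$ be an independent centered GP whose covariance is the prior covariance minus the posterior covariance. Then $f-m+m'$ has the prior law conditionally on $\mathcal G_Q$. On $Q$, the variance of $m'$ is at most $\delta^2/u^2$. So, at a maximizer of $f-m$ on $Q$, we have $m'\ge-\sqrt\delta/u$ with conditional probability at least $\Phi(\delta^{-1/2})$, where $\Phi$ is the standard normal distribution function. It follows that
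\[
\P(M_Q>u+w/u\mid\mathcal G_Q)\le\frac{\psi\big(u+(w-Y-\sqrt\delta)/u\big)}{\Phi(\delta^{-1/2})}.
\]
Multiply by $N$ and use \eqref{tail}. On $\{Y\le\sqrt\delta\}$, the numerator becomes at most $(1+o(1))e^{2\sqrt\delta-w}$. On the complement, it is at most $Ce^{A+1+Y}$. By \eqref{subg}, $\E[e^Y;\,Y>\sqrt\delta]\to0$ as $\delta\to0$, uniformly over algorithms, cells and $N$. Integrating over $F$ and taking $\delta$ small completes the proof. \qed

\section{Proof of Lemma \ref{l4}}\label{appD}

Attach an independent noise variable in advance to every evaluation that might be made. All tests are then defined whether or not they are used, and they are jointly Gaussian with $f$.

\subsection{Error probabilities of a test}

Let $T$ be a test of strength $b$ for $Q$. Weighting the probability measure by $e^{-bT/2}$, normalized, shifts $f(x)$ by $-\frac b2\Cov(T,f(x))$. On $Q$, this shift is at most $-b^2/(2u)$. Hence, for any level $v$,
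\[
\P(M_Q\ge v,\ T<b/2)\le e^{b^2/4}\,\E[e^{-bT/2};\,M_Q\ge v]\le e^{3b^2/8}\,\P\big(M_Q\ge v+b^2/(2u)\big).
\]
Together with \eqref{tail} and the Gaussian tail bound, this gives
\begin{equation}\label{errors}
\P(M_Q\ge u-A/u,\ T<b/2)\le Ce^{A-b^2/8}/N,\qquad\P(T\ge b/2)\le e^{-b^2/8}.
\end{equation}

\subsection{Construction of a test}

Let $v>1$ and $s>0$ satisfy $\rho(s)\ge v^{-2}$. Put
\[
g(r)=\min\{1,v\rho(r)\}\one\{r\le s\},\qquad \mathcal V=\mathcal V(v,s)=\int g(|x|)^2dx .
\]
Define $h\le s$ by $\mathcal V(v,h)=\mathcal V/2$, so that $\mathcal V\le2\omega_dh^d$. Take a cubic lattice $(x_i)$ of spacing $\Delta=c\mathcal V^{1/d}$, with $c=c(d)$ so small that $\Delta\sqrt d\le h/4$. For a center $z$, put
\[
a_i=g(|x_i-z|+h/4),\qquad T_0=\sum_ia_iy(x_i).
\]
Since $g$ is nonincreasing, comparing sums with integrals gives
\[
2^{-d}\mathcal V\le\int g(|x|+h/2)^2dx\le\Delta^d\sum_ia_i^2\le\mathcal V .
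\]
The first inequality uses polar coordinates and $r-h/2\ge r/2$ for $r\ge h$. Thus $c\le\sum_ia_i^2\le C$. If $|x-z|\le h/4$, then $\rho(|x-x_i|)\ge a_i/v$, and so $\Cov(T_0,f(x))\ge c/v$.

To bound the variance, consider only indices with nonzero weights. These weights are at least $g(s)\ge1/v$. For $r_{ij}=|x_i-x_j|\le2s$, we have
\[
\rho(r_{ij})\le\one\{v\rho(r_{ij})\ge1\}+\big(g(r_{ij})+a_j\big)/v .
\]
The ball on which $g=1$ has volume at most $\mathcal V$. So, for each $i$, the indicator is nonzero for at most $C$ indices $j$. Also $\sum_jg(r_{ij})^2\le C(1+\mathcal V/\Delta^d)\le C$, and $\sum_ia_i/v\le\sum_ia_i^2\le C$. The Cauchy--Schwarz inequality now gives
\[
\Var T_0\le\sum_{i,j}a_ia_j\rho(r_{ij})+\sigma^2\sum_ia_i^2\le C .
\]
A constant multiple of $T_0$ is therefore a test of strength $c_0u/v$ for every cell in the ball of radius $h/4$ about $z$, where $c_0=c_0(d,\sigma)$. It uses only points within $s$ of $z$, on a lattice of density $C/\mathcal V$ that does not depend on $z$.

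\subsection{The global rounds}

First discard the cells within $2S$ of the boundary of $\X$, so that all evaluations will lie in $\X$. There are $o(N)$ such cells. By \eqref{tail}, the probability that one of them reaches $u-A/u$ tends to zero.

Put $v_{-1}=\sqrt{\log N}$, $h_{-1}=S$ and $\mathcal V_{-1}=\mathcal V(v_{-1},S)=V$. In round $j\ge0$, use Section D.2 with
\[
v_j=c_0u/b_j,\qquad s_j=b_j^{-3/\gamma}h_{j-1},
\]
and call the resulting quantities $\mathcal V_j$ and $h_j$. The condition $\rho(s_j)\ge v_j^{-2}$ holds when $b_0$ and $N$ are large. Indeed, \eqref{decay} gives $\rho(s_j)\ge cb_j^3/\log N$ if $s_j\ge1$, and otherwise $\rho(s_j)\ge\rho(1)$.

For $\theta,\theta'\le1$, we have $\mathcal V(\theta v,\theta's)\ge\theta^2\theta'^d\mathcal V(v,s)$. Hence $\mathcal V_j\ge b_j^{-C}\mathcal V_{j-1}$. Since $b_0\cdots b_j\le2^{2b_{j-1}}$ for $j\ge1$,
\[
\mathcal V_0\ge b_0^{-C}V,\qquad\mathcal V_j\ge2^{-Cb_{j-1}}V\quad(j\ge1).
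\]

If $h_j\ge8\sqrt d$, fix a grid of at most $CN/h_j^d$ centers, and assign each cell to a center whose ball of radius $h_j/4$ contains it. If $h_j<8\sqrt d$, evaluate instead each active cell once, at its midpoint. After division by $\sqrt{1+\sigma^2}$, this is a test of strength $\log u$ for large $N$, and we make it the last global round. This second case does not occur in round $0$, because $\mathcal V_0\to\infty$.

Round $0$ costs at most $CN/\mathcal V_0$. In a later round $j$, every evaluation is within $3h_{j-1}$ of a center that passed round $j-1$. Each such center accounts for at most $Ch_{j-1}^d/\mathcal V_j$ evaluations. This is also true when $h_j<8\sqrt d$, because then $\mathcal V_j\le C$. By \eqref{errors}, the expected cost of round $j$ is at most
\[
CNe^{-b_{j-1}^2/8}/\mathcal V_j\le C\,2^{Cb_{j-1}}e^{-b_{j-1}^2/8}\,N/V .
\]
These costs sum to $O(N/V)$, and there are at most $\log^*N+C$ rounds. By \eqref{errors}, the probability that a test discards some cell with $M_Q\ge u-A/u$ is at most $Ce^A\sum_je^{-b_j^2/8}$. This is below $\eta/3$ when $b_0$ is large.

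\subsection{The local round}

We have $\E(f(x)-f(x'))^2\le C|x-x'|^\alpha$. Apply Dudley's bound and the Borell--TIS inequality \citep{adler2007} in each cell, and take a union bound. For $K_0$ large, with probability $1-o(1)$, every cell has a grid point whose value is within $\varepsilon_N/2$ of the maximum over that cell. A Gaussian union bound also shows that, with probability $1-o(1)$, all sample means are within $\varepsilon_N/4$ of the true values. These facts give the stated accuracy whenever the best cell of $\mathcal A$ survives, and the upper bound on the sample means in any case.

By \eqref{errors}, the expected cost of this round is at most $Nu^Ce^{-(\log u)^2/8}=o(N/V)$. By Markov's inequality, a total budget of $CN/V$ is exceeded with probability at most $\eta/3$ when $C$ is large. \qed

\section{Proof of Theorem \ref{t1}}

For the upper bound, use \eqref{gumbel} to choose $A$ with $\P(\xi<-A)<(1-p)/2$ for large $N$. Then apply Lemma~\ref{l4} with $\mathcal A=\X$ and $\eta=(1-p)/2$.

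For the lower bound, take an algorithm with budget $n$ and append $\hat x$ as a final evaluation. Let $E_Q\in\mathcal G_Q$ be the event that $Q$ is eventually exposed. Suppose that the algorithm succeeds and that $\xi>1-A$. Since $u\varepsilon_N\to0$, a cell containing $\hat x$ is then exposed and satisfies $M_Q>u-A/u$. Lemmas~\ref{l3} and~\ref{l2}(a) give
\[
\P(\text{success})\le\P(\xi\le1-A)+\frac{e^A}N\sum_Q\P(E_Q)+\eta\le\P(\xi\le1-A)+e^AC_\delta\frac{(n+1)V}N+\eta .
\]
Choose $A$ and $\eta$ so that the first and last terms are each below $p/3$. Success probability $p$ then requires $n\ge cN/V$. \qed

\section{Proof of Lemma \ref{l5}}

\subsection{Proof of part (a)}

To obtain the sharp constant from Lemma~\ref{l3}, we need the height of the competing peaks to be known before a cell is exposed. We arrange this with auxiliary evaluations.

Fix $A\ge1$, an integer $k$ and $\eta\in(0,1)$. Take $\delta$ from Lemma~\ref{l3}, applied with $A+1$ and $\eta$. Write $[w]$ for the point of $[-A,A]$ nearest to $w$. Divide the cells into $k^d$ rectangular blocks whose sides are within $1$ of $L/k$. For a block $D$, put $\xi_D=u(\max_{Q\not\subset D}M_Q-u)$. Let $N\chi_D$ be the volume of the part of $D$ within $R$ of the algorithm's evaluation points.

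Fix $D$ and form a combined algorithm. It first runs the procedure of Lemma~\ref{l4} on the cells outside $D$. It then runs the given algorithm, which ignores these auxiliary data, and finally evaluates $\hat x$. Let $\hat\xi_D=u(\bar y-u)$, where $\bar y$ is the best auxiliary sample mean, or $-\infty$ if there is none. With probability at least $1-\eta$,
\begin{equation}\label{aux}
\big|[\hat\xi_D]-[\xi_D]\big|\le u\varepsilon_N=o(1).
\end{equation}
The auxiliary points lie within $2S$ of $\X\setminus D$, so their $R$-balls cover only volume $o(N)$ of $D$. By Lemma~\ref{l2}(b), the auxiliary run exposes $o(N)$ cells of $D$, and the combined algorithm exposes at most $N\chi_D+o(N)$ of them.

For $Q\subset D$, let $E_Q$ be the event that the combined algorithm exposes $Q$. Put $w_Q=-A-1$ if the auxiliary run exposes $Q$, and $w_Q=[\hat\xi_D]-\eta$ otherwise. Both $E_Q$ and $w_Q$ are $\mathcal G_Q$-measurable. Suppose that the algorithm succeeds with $\hat x\in Q$, that $\xi\ge-A$, and that \eqref{aux} holds. Then $E_Q$ occurs and, for large $N$,
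\[
u(M_Q-u)\ge\xi-o(1)\ge[\xi_D]-o(1)>w_Q .
\]
Summing Lemma~\ref{l3} over $Q\subset D$, and using \eqref{aux} again, gives
\[
\P(\text{success},\ \hat x\in D,\ \xi\ge-A)\le2\eta+\frac1N\,\E\sum_{Q\subset D}\one_{E_Q}e^{-w_Q}\le\E\big[\chi_De^{-[\xi_D]}\big]+C_A\eta+o(1).
\]
Now sum over the blocks. We have $\xi_D=\xi$ for all blocks but at most one, and $\chi_D\le k^{-d}+o(1)$ for every block. Also $\sum_D\chi_D\le\chi+o(1)$ in probability. Hence
\[
\P(\text{success})\le\P(\xi<-A)+\chi\,\E e^{-[\xi]}+e^Ak^{-d}+C_Ak^d\eta+o(1).
\]
By \eqref{gumbel}, $e^{-\xi}$ converges in law to a standard exponential variable, so $\limsup\E e^{-[\xi]}\le1+e^{-A}$. Let $N\to\infty$, $\eta\to0$, $k\to\infty$ and $A\to\infty$, in this order. This proves (a).

\subsection{Proof of part (b)}

We first show that a deterministic family $\mathcal B$ of at most $(\chi'+o(1))N$ cells contains a global maximizer with probability at most $\chi'+o(1)$. Repeat Section F.1 with the auxiliary run alone. Replace $E_Q$ by the sure event for $Q\in\mathcal B$ and by the empty event for other cells. Let $N\chi_D$ be the number of cells of $\mathcal B$ in $D$, and replace success in $Q$ by the event that $Q\in\mathcal B$ and $M_Q=f^*$. Every step remains valid, and the claim follows.

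Now condition on $X$. Assumption~\ref{a2} gives $R'\sim R$. Shrinking the balls from radius $R$ to radius $R'-\sqrt d$ therefore loses volume $o(N)$. So at most $(1-\chi+o(1))N$ cells are initially inactive. By the claim, a global maximizer lies in an active cell with probability at least $\chi-o(1)$. By \eqref{gumbel} and \eqref{errors} with $b=\log u$, the probability that this cell is discarded tends to zero. Section D.4 shows that the local round is accurate and has expected cost $o(N/V)$. By Markov's inequality, it can be capped at $o(N/V)$ evaluations at the price of a further $o(1)$ in probability. \qed

\section{Proofs of Theorem \ref{t2} and Corollary \ref{c1}}

\subsection{Proof of Theorem \ref{t2}}

We first record the properties of $\Gamma_d$. Tiling a large cube with copies of a smaller one shows that the lower limit in the definition is at least each term, so the limit exists. Removing balls, or adding balls at uniform random positions, gives for $a>0$
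\[
(1-e^{-a})(1-\Gamma_d(\lambda))\le\Gamma_d(\lambda+a)-\Gamma_d(\lambda)\le a .
\]
Thus $\Gamma_d$ is continuous, and strictly increasing until it reaches $1$. Packings give $\Gamma_d(\lambda)=\lambda$ for $\lambda\le\Delta_d$, and coverings give $\Gamma_d(\lambda)=1$ for $\lambda\ge\Theta_d$.

Conversely, suppose that $\Gamma_d(\lambda)=1$, and enlarge the balls of an optimal arrangement by a factor $1+\eta$. Each point that is still uncovered has a neighborhood of fixed radius that was uncovered before. Since the volume uncovered before was $o(W)$, these points can be covered by $o(W)$ further balls. Hence $\Theta_d\le(1+\eta)^d\lambda$ for all $\eta>0$. This proves the statements about $\lambda_d(p)$.

Since $V\sim\omega_dR^d$ and $L/R\to\infty$, the largest coverage of $\lfloor\lambda N/V\rfloor$ points tends to $\Gamma_d(\lambda)$. The points may be taken in $\X$, because projecting them onto $\X$ does not reduce the coverage. By Lemma~\ref{l5}(a), no algorithm has a higher limiting success probability. By Lemma~\ref{l5}(b), a best set of $\lfloor(\lambda-\eta)N/V\rfloor$ starting points achieves $\Gamma_d(\lambda-\eta)$ in two rounds and within the budget. Letting $\eta\to0$ slowly gives the limit. The formula for $n_N(p)$ follows from strict monotonicity and Lemma~\ref{l2}(b). \qed

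\subsection{Proof of Corollary \ref{c1}}

(a) Condition on the design $X$, which has $n=o(N)$ points. Fix a small $\delta>0$, and then $\tau>0$ with $C_1\mu((0,\tau])\le\delta^2/2$. Since $\rho_\tau(r)\le e^{-\tau r^2/2}$, the argument for \eqref{majorant} shows that all but $O(n)$ cells satisfy $\dist(Q,X)>1$ and $\max_QK_X\le\delta^2$. For each fixed $A$, \eqref{tail} shows that no exceptional cell reaches $u-A/u$, with probability $1-o(1)$. So, by \eqref{gumbel}, success in an exceptional cell has probability $o(1)$.

On each remaining cell, the argument for \eqref{subg} gives
\[
\P\big(\max_Q|\hat f_X|>u/2\big)\le\sqrt2\exp\{-u^2/(4^{d+2}\delta^2)\},
\]
which is $o(1/N)$ for small $\delta$. Outside an event of probability $o(1)$, an output in such a cell has a conditionally Gaussian value with mean at most $u/2$ and variance at most $1$. Since $f^*/u\to1$ in probability, it succeeds with probability $o(1)$.

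(b) We have $qT(q)\ge n_N(p)$. An algorithm with $n$ evaluations in $J$ rounds can be run on $q$ processors in at most $n/q+J$ rounds. Now apply Theorem~\ref{t1}.

(c) The same two bounds and Theorem~\ref{t2} give $T(q)\sim n_N(p)/q$ when $q=o(N/V)$. When $qV/N\to\infty$, each of the two rounds fits on the processors, and part (a) rules out a single round.

(d) The coverage of the starts has mean $1-e^{-\lambda}+o(1)$. Moving one start changes it by $O(V/N)$, so its variance is $O(V/N)$ by the Efron--Stein inequality. The further evaluations add $o(1)$ to the coverage. Both parts of Lemma~\ref{l5} therefore apply with $\chi=1-e^{-\lambda}$. \qed

\end{document}
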